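# The Communication Cost of Distributed Kernel-based Robust Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much $m$ machines with $n$ samples each must communicate in order to carry out $T$ steps of kernel gradient descent with a robust loss on their pooled data. The direct implementation exchanges $T$ gradients. We show that, up to logarithmic factors,
$$1+\min\big\{\sqrt{T/n},\;T^{s/(2s+1)}\big\}$$
functions suffice to recover the whole early-stopped trajectory to any polynomial accuracy, where $s\le1$ is the capacity exponent. No protocol based on broadcasting and aggregation can do with fewer. The result covers analytic losses, including the nonconvex Cauchy and Welsch losses, at a fixed scale and without moment conditions. When $n$ exceeds $T$ by a power of the sample size, a constant number of rounds is enough. A variant attains the optimal learning rate at a fixed scale for every regularity $r\ge1/2$ and every number of machines, and its number of rounds is optimal among span protocols up to logarithmic factors. The main tool is a bound on the high-order time differences of gradient descent, obtained by inserting steps of complex length.

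**Mathematics Subject Classification (2020):** 68T05, 68Q32, 68W15, 62G08, 62G35

## 1 Introduction

When $N$ samples are stored on $m$ machines, the simplest kernel method trains an estimator on each machine and averages the results [28]. This preserves the optimal learning rate only if $m$ is not too large. For least squares with moderate regularity $r$ and capacity exponent $s$, the known guarantees extend to about
$$m_*=N^{\frac{2r+s-1}{2r+s}}$$
machines [15]. Repeated communication can correct the averaged estimator. For kernel ridge regression, a Newton–Raphson iteration does this [16]. It works because the pooled estimator solves an equation whose residual is an average of local residuals.

Early-stopped gradient descent with a robust loss [11] is not defined by such an equation. Its output depends on the entire trajectory, and the loss may be nonconvex. Meng, Mao and Guo [18] proposed a Newton–Raphson correction whose fixed point is the pooled iterate. They proved optimal rates for at most $N^{(2r-1)/(2r+s)}$ machines, with bounded outputs and a scale parameter $\sigma$ growing as a power of $N$. However, their correction contains the pooled empirical operator and remainder terms evaluated along the pooled trajectory. They note that it cannot be assembled from local averages, and they leave an efficient implementation open.

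We solve this problem and determine its cost for every number of machines. There are three contributions.

First, we show that the pooled trajectory is described by polylogarithmically many functions, so a Newton–Raphson correction can act on all iterates at once. The resulting strategy uses only averages of local gradients. It reproduces the trajectory in a constant number of rounds for up to $m_*N^{-\zeta}$ machines, for any $\zeta>0$.

Second, we remove the restriction on $m$ by reducing the nonconvex trajectory to polylogarithmically many ridge systems. Up to logarithmic factors the cost never exceeds $T^{1/3}$, and we prove a matching lower bound.

Third, a variant of the correction attains the optimal rate for all $r\ge1/2$ with $\sigma$ fixed and with noise that need not have any moments. A second lower bound shows that its trade-off between machines and rounds is sharp for a standard class of protocols.

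Section 2 describes the setting and the strategies. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 develops the error decomposition, and Section 6 proves the theorems. Two technical lemmas are proved in the Appendix.

## 2 Problem Setting and Communication Strategies

Let $D=\{(x_i,y_i)\}_{i=1}^N$, $N\ge2$, be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a separable metric space. It is split into parts $D_1,\dots,D_m$ of size $n=N/m$. Let $K$ be a continuous positive semidefinite kernel with $K(x,x)\le1$ and reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. The norm of $L^2_{\rho_X}$ is $\|\cdot\|_\rho$. We write $gg^*$ for the operator $\langle\cdot,g\rangle g$ and put
$$L=\mathbb E\,K_xK_x^*,\qquad L_D=\frac1{|D|}\sum_{(x,y)\in D}K_xK_x^*.$$

### 2.1 Pooled robust gradient descent

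As in [11, 18], the loss is $G(u^2/\sigma^2)$ for a windowing function $G$ with $G'_+(0)>0$. Its normalized derivative is
$$\psi(u)=\sigma\psi_1(u/\sigma),\qquad \psi_1(u)=uG'(u^2)/G'_+(0).$$
We always assume the first of the following conditions, and the second where stated.

**(G1)** $\psi_1$ is bounded by $B$, is $B$-Lipschitz, and is continuously differentiable near $0$, with $\psi_1'(0)=1$.

**(G2)** For some $b>0$, $\psi_1$ is holomorphic near the strip $|\operatorname{Im}z|\le b$, and $|\psi_1'|\le B$ on this strip.

The Huber and Fair losses satisfy (G1). The Cauchy loss, with $\psi_1(u)=u/(1+u^2/2)$, and the Welsch loss, with $\psi_1(u)=u\mathrm e^{-u^2/2}$, satisfy both conditions.

The *pooled trajectory* is
$$f_0=0,\qquad f_{t+1}=f_t-\nabla_D(f_t),\qquad \nabla_D(g)=\frac1{|D|}\sum_{(x,y)\in D}\psi(g(x)-y)K_x. \tag{1}$$
Every step size allowed in [18] can be absorbed by rescaling the kernel. Define the pseudo-response $\phi(z,y)=z-\psi(z-y)$ and the map
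$$\mathcal R(g)=L_Dg-\nabla_D(g)=\frac1N\sum_{i=1}^N\phi(g(x_i),y_i)K_{x_i}.$$
Then (1) is equivalent to
$$f_t=\sum_{i<t}(I-L_D)^{t-1-i}\,\mathcal R(f_i). \tag{2}$$

### 2.2 Protocols

As in [16, 18], messages are elements of $\mathcal H_K$. We count functions rather than bits, and arithmetic is exact.

In an *aggregation protocol*, machine 1 acts as the server and may perform any randomized computation on what it knows. An *exchange* is one of two operations:

- the server broadcasts a function;
- the server receives a sum $\sum_{i=1}^Nc_iK_{x_i}$, whose coefficients may depend on the outputs, on the values of earlier broadcast functions at the inputs, and on the server's information.

A *round* consists of several broadcasts followed by several sums. Gradient queries, products with $L_D$, random sketches and requests for single samples all fit this model, as do our three strategies.

A *span protocol*, following [2], allows local solves on all machines and messages of any size. Each machine keeps a subspace of $\mathcal H_K$, initially $\{0\}$. As often as it likes, machine $j$ may take $g$ in its subspace and adjoin
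$$h(L_{D_j})g\qquad\text{or}\qquad\sum_{(x,y)\in D_j}\chi(g(x),y)K_x,$$
for any real functions $h$ and $\chi$ with $\chi(0,0)=0$. A round replaces all subspaces by their sum. The output is any element held by a machine. This class contains divide-and-conquer gradient descent, the method of [16], and Strategy III below.

### 2.3 Newton–Raphson corrections of a whole trajectory

A *path* is a sequence $u=(u_t)_{0\le t<T}$ in $\mathcal H_K$. Fix an integer $k\ge2$. Cut $\{0,\dots,T-1\}$ into windows starting at
$$t_0=0,\qquad t_{j+1}=t_j+\max\{1,\lfloor t_j/(C_\star k)\rfloor\},$$
where $C_\star$ is an absolute constant fixed in Proposition 2. Let $\mathcal V$ be the space of real sequences that are polynomials of degree less than $k$ on each window. There are $O(k\log 2T)$ windows, so
$$J:=\dim\mathcal V=O(k^2\log 2T).$$

Let $p_1,\dots,p_J$ be an orthonormal basis of $\mathcal V$. A path $u_t=\sum_jp_j(t)g_j$ is called *compressed*. It can be transmitted as the $J$ functions $g_j$. The orthogonal projection onto compressed paths is
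$$(\Pi u)_t=\sum_{j=1}^Jp_j(t)\sum_{i<T}p_j(i)u_i.$$
Maps of $\mathcal H_K$ act on paths entrywise.

Let $R$ be the constant in Assumption 2 below, and let $\mathcal B$ be the ball $\|g\|_K\le8R$. Let $\widetilde{\mathcal R}$ be defined like $\mathcal R$, but with each value $g(x_i)$ clipped to $[-8R,8R]$.

**Strategy I.** Start from the path $v^0=0$. For $l=0,1,\dots$, do the following.

1. The server broadcasts $v^l$ and receives the average of the paths $\Pi\nabla_{D_j}(v^l)$. It forms $c^l=\Pi(\nabla_D-\nabla_{D_1})(v^l)$.
2. It runs corrected gradient descent on its own data:
$$u_0^{l+1}=0,\qquad u^{l+1}_{t+1}=\operatorname{Proj}_{\mathcal B}\big(u^{l+1}_t-\nabla_{D_1}(u^{l+1}_t)-c^l_t\big).$$
3. It takes for $v^{l+1}$ the compressed path with values in $\mathcal B$ that minimizes $\sum_{t<T}\|(L_{D_1}+T^{-1}I)^{1/2}(v_t-u_t^{l+1})\|_K^2$.

Step 3 is a finite-dimensional convex program. Only step 1 uses communication.

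**Strategy II.** Start from $v^0=0$ and iterate (2):
$$q^l=\Pi\widetilde{\mathcal R}(v^l),\qquad u_t^{l+1}=\sum_{i<t}(I-L_D)^{t-1-i}q^l_i,\qquad v^{l+1}=\Pi u^{l+1}.$$

**Strategy III.** Start from $h^0=0$ and keep the pseudo-responses constant in time:
$$h^{l+1}=\sum_{i<T}(I-L_D)^i\,\widetilde{\mathcal R}(h^l).$$

In Strategies II and III, the powers of $I-L_D$ are applied approximately, by the subroutine of Lemma 5. Strategy II applies it to the $J$ coefficients of $q^l$ in parallel.

## 3 Main Results

Let $c_G>0$ be such that $|\psi_1'(z)-1|\le1/200$ for $|z|\le c_G$. Under (G2), we let $z$ be complex here and take $c_G\le b$.

**Assumption 1.** For some $M>0$, $\mathbb P(|y|>M\mid x)\le1/(400B)$ almost surely, and $\sigma\ge16M/c_G$.

This restricts one quantile of the outputs. It requires no moments, and $\sigma$ need not grow with $N$.

**Assumption 2.** The target function is $f_\rho=L^ru_\rho$, with $r\ge1/2$ and $\|u_\rho\|_\rho\le R\le M$.

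Thus $f_\rho=L^{r-1/2}g$ with $\|g\|_K\le R$. In particular $\|f_\rho\|_K\le R$.

**Assumption 3.** For some $s\in(0,1]$ and $C_0\ge1$, $\mathcal N(\lambda):=\operatorname{Tr}((L+\lambda I)^{-1}L)\le C_0\lambda^{-s}$ for all $\lambda>0$.

The target is related to the data through two numbers: an almost sure bound $V$ on $|\psi(f_\rho(x)-y)|$, and the bias
$$\beta=\big\|\,\mathbb E[\psi(f_\rho(x)-y)\mid x]\,\big\|_\rho .$$
One can always take $V=B\sigma$. If the noise is conditionally symmetric about $f_\rho$, then $\beta=0$. If $|y|\le M$ and $f_\rho$ is the regression function, one can take $V=2BM$, and (G2) gives $\beta=O(\sigma^{-2})$.

Constants $C,c>0$, including those implicit in $O(\cdot)$, depend only on $G,M,R,V,r,s,C_0$. For an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, put
$$\Lambda=\log\frac{2N}{\varepsilon\delta},\qquad \mathcal Q=1+\min\Big\{\sqrt{T/n},\ T^{\frac s{2s+1}}\Big\}.$$
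We take $k=\lceil C\Lambda\rceil$ with $C$ large. The first two theorems assume that the iteration is stopped early, in the sense that
$$T\Lambda+T^{1+s}\log^2(2/\delta)\le cN,\qquad \beta\le R/(2\sqrt T). \tag{3}$$
Consider the optimal stopping time $T=\lceil N^{1/(2r+s)}\rceil$ with $r>1/2$, fixed $\delta$ and polynomially small $\varepsilon$. Then (3) holds for large $N$, both for symmetric noise at a fixed scale and in the setting of [18].

**Theorem 1.** *Assume (G2), Assumptions 1–3 and (3). Suppose that $\theta:=C\sqrt{T\Lambda/n}\le1/2$, for a sufficiently large constant $C$. With confidence $1-\delta$, after any number $l\ge1$ of rounds Strategy I satisfies*
$$\max_{0\le t\le T}\|u^l_t-f_t\|_K\le3R\sqrt T\,\theta^l+\varepsilon .$$
*Each round uses $O(\Lambda^3)$ exchanges.*

At the optimal stopping time, $T/n\asymp m/m_*$. So if $m\le m_*N^{-\zeta}$, any fixed number of rounds $l>(2a+1)/\zeta$ gives accuracy $O(N^{-a})$. Error bounds for the pooled iterates, such as those of [11] and [18, Section 6.4], therefore pass to Strategy I.

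The next theorem places no condition on $m$.

**Theorem 2.** *Assume (G2), Assumptions 1–3 and (3), and let $1\le m\le N$. With confidence $1-\delta$, Strategy II with $l=\lceil C\Lambda\rceil$ satisfies*
$$\max_{0\le t\le T}\|u^l_t-f_t\|_K\le\varepsilon .$$
*It uses $O(\mathcal Q\Lambda^{7/2})$ rounds of $O(\Lambda^4)$ exchanges each.*

**Remark 1.** Condition (G2) enters Theorem 2 only through the compression of paths. With $\Pi=I$, the same accuracy and number of rounds hold under (G1), hence for the Huber and Fair losses. Each round then uses $O(T\Lambda)$ exchanges.

If the goal is only to estimate $f_\rho$, analyticity is unnecessary even with short messages.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $1\le m\le N$. Take $T=\lceil N^{1/(2r+s)}\rceil$ and $\varepsilon=1/N$, and suppose that $T\Lambda\le cN$. With confidence $1-\delta$, Strategy III with $l=\lceil C\Lambda\rceil$ satisfies*
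$$\|h^l-f_\rho\|_\rho\le C\Big(N^{-\frac r{2r+s}}\log\frac2\delta+\beta\Big).$$
*It uses $O(\mathcal Q\Lambda^{7/2})$ rounds of $O(\Lambda)$ exchanges each.*

For symmetric noise, which may be heteroscedastic and need not have a mean, this is the minimax rate of [7]. It holds at a fixed scale and without saturation in $r$.

We finally show that $\mathcal Q$ cannot be improved. Let $\mathcal X$ be the unit ball of $\ell^2$, with $K(x,x')=\langle x,x'\rangle$. Let $\mathcal P$ be the class of noiseless distributions that satisfy Assumptions 1–3 with given constants.

**Theorem 4.** *(a) Let $T\le N$. Suppose that, for every $\rho\in\mathcal P$, an aggregation protocol returns $\hat f$ with $\|\hat f-f_T\|_K\le RN^{-r-2}$ with probability at least $1/2$. Then its worst-case number of exchanges is at least $c\,\mathcal Q/\sqrt{\log N}-1$.*

*(b) Let $T=\lceil N^{1/(2r+s)}\rceil$ and $C'>0$. Suppose that, for every $\rho\in\mathcal P$, a span protocol with $l$ rounds returns $\hat f$ with $\|\hat f-f_\rho\|_\rho\le C'N^{-r/(2r+s)}$ with probability at least $1/2$. Then $l\ge c\,\mathcal Q/\log^2N-1$, where $c$ also depends on $C'$.*

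**Remark 2.** Theorems 2 and 4(a) match up to logarithmic factors, and so do Theorems 3 and 4(b). Up to such factors, the number of rounds that span protocols need for the optimal learning rate is
$$1+\min\Big\{\sqrt{m/m_*},\ N^{\frac s{(2s+1)(2r+s)}}\Big\}.$$
It stays polylogarithmic up to $m_*$ machines, then grows as $\sqrt m$, and finally ceases to depend on $m$. The lower bounds concern the two models of Section 2.2. We make no claim about arbitrary encodings of the data.

## 4 Related Work

The closest work is [18, Theorem 3]. Theorem 1 replaces its pooled quantities by averages of local gradients. It also raises the limiting number of machines from $N^{(2r-1)/(2r+s)}$ to $m_*$, the limit reached for ridge regression with $r\le1$ in [16]. Theorems 2 and 3 remove the limit altogether.

Correcting a local objective by a pooled gradient is the idea of DANE [26]. Local preconditioning is used in [12, 29]. These methods compute the minimizer of a strongly convex objective. With regularization $1/T$ and bounded features, [12] needs about $1+\sqrt{T/n}$ rounds for quadratic losses and $1+\sqrt T/n^{1/4}$ rounds for general smooth convex losses. The exponent $s/(2s+1)$ is classical for conjugate gradients on linear problems [3], [10, Chapter 7]. We use these linear solvers as a subroutine. What is new is that a whole nonconvex trajectory costs no more than one linear solve, up to logarithmic factors.

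Iterating on trajectories is the principle of waveform relaxation [14] and the parareal method [17]. It has recently been applied to $L^2$-boosting [30]. Piecewise polynomials in time are used for parabolic equations in [25] and for sampling in [13]. In continuous time, analyticity can be proved by introducing a parameter that rescales time [1]. Discrete time cannot be rescaled, and our insertion of complex steps serves as a substitute. Lemma 4 is a discrete version of the rational approximation of $\mathrm e^{-x}$ in [24], which [23] used to reduce matrix exponentials to linear systems.

Pseudo-responses go back to Huber. They were used for robust smoothing in [8, 21], and Strategy III combines the iteration of [21] with early stopping. Other results for heavy tails treat ridge regression under finite moments [19] or with the Cauchy loss [27]. High regularity is studied in [5] for convex self-concordant losses, with a source condition relative to the Hessian.

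Theorem 4(a) uses the Gaussian conditioning argument of [6]. Theorem 4(b) combines the chain construction of [2] with the polynomial method of [20]. In both cases we arrange that the local data are independent samples from one distribution satisfying the source and capacity conditions.

## 5 Error Decomposition

### 5.1 Preliminaries

This section is deterministic. Put $\lambda=1/T$ and $A=L_D+\lambda I$, so that $\lambda I\preceq A\preceq2I$. For a function $g$ and a path $u$, let
$$\|g\|_\pm=\|A^{\pm1/2}g\|_K,\qquad [u]_\pm^2=\sum_{t<T}\|u_t\|_\pm^2.$$
The projection $\Pi$ is orthogonal for both path norms. Under (G2), the estimates of Sections 5.1 and 5.2 are made in the complexification of $\mathcal H_K$, where $|g(x)|\le\|g\|_K$ still holds.

By Assumption 1, the function $\phi(\cdot,y)$ is Lipschitz on $|z|\le8R$ with constant
$$w(y)=\tfrac1{200}+2B\,\mathbb I_{\{|y|>M\}},\qquad\text{and}\qquad \mathbb E[w(y)\mid x]\le\tfrac1{100}.$$
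Throughout this section we assume
$$\frac1N\sum_{i=1}^Nw(y_i)K_{x_i}K_{x_i}^*\preceq\frac A{20},\qquad \frac A2\preceq L+\lambda I\preceq2A, \tag{4}$$
$$\|\nabla_D(f_\rho)\|_-\le R\sqrt\lambda. \tag{5}$$
Testing against a function and applying the Cauchy–Schwarz inequality with the weights $w(y_i)$, we obtain from (4) that
$$\|\mathcal R(g)-\mathcal R(g')\|_-\le\tfrac1{20}\|g-g'\|_+\qquad(g,g'\in\mathcal B). \tag{6}$$
The map $\widetilde{\mathcal R}$ satisfies (6) for all real $g,g'$, and it agrees with $\mathcal R$ on the real part of $\mathcal B$.

**Lemma 1.** *Let $z_0,\dots,z_\tau$, with $\tau\le T$, satisfy*
$$\|z_{t+1}\|_K\le\|(I-L_D)z_t+\xi_t\|_K,\qquad \|\xi_t\|_-\le\tfrac16\|z_t\|_++a_t.$$
*Then*
$$\|z_{t+1}\|_K^2+\tfrac14\|z_t\|_+^2\le(1+\lambda)\|z_t\|_K^2+8a_t^2, \tag{7}$$
*and for $i\le j\le\tau$,*
$$\|z_j\|_K^2+\frac14\sum_{i\le t<j}\|z_t\|_+^2\le\mathrm e\Big(\|z_i\|_K^2+8\sum_{i\le t<j}a_t^2\Big). \tag{8}$$
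*In particular, if $z_0=0$ and $\tau=T$, then $\max_t\|z_t\|_K\le5|a|$ and $[z]_+\le10|a|$, where $|a|^2=\sum_ta_t^2$.*

*Proof.* Since $0\preceq L_D\preceq I$, we have
$$\|(I-L_D)z\|_K^2\le(1+\lambda)\|z\|_K^2-\|z\|_+^2,\qquad \|(I-L_D)z\|_+\le\|z\|_+.$$
Also $\|\xi\|_K^2\le2\|\xi\|_-^2$. Expanding the square and using $2\|z\|_+\|\xi\|_-\le\frac12\|z\|_+^2+2\|\xi\|_-^2$ gives
$$\|(I-L_D)z+\xi\|_K^2\le(1+\lambda)\|z\|_K^2-\tfrac12\|z\|_+^2+4\|\xi\|_-^2.$$
As $4\|\xi_t\|_-^2\le\frac14\|z_t\|_+^2+8a_t^2$, this proves (7). Iterating and using $(1+\lambda)^T\le\mathrm e$ gives (8). ∎

Let $S(g)=g-\nabla_D(g)$ be one gradient step, and define
$$\Phi(g)=\big(\|g-f_\rho\|_K^2+8R^2\big)^{1/2}.$$
The function $\Phi$ is $1$-Lipschitz, $\Phi(0)\le3R$, and $\|g\|_K\le\Phi(g)+R$. We have
$$S(g)-f_\rho=(I-L_D)(g-f_\rho)+\mathcal R(g)-\mathcal R(f_\rho)-\nabla_D(f_\rho).$$
Hence (5), (6) and (7) yield
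$$\Phi(S(g))^2+\tfrac14\|g-f_\rho\|_+^2\le(1+\lambda)\Phi(g)^2\qquad(g\in\mathcal B). \tag{9}$$
By induction, $\Phi(f_t)\le3\sqrt{\mathrm e}\,R$ and $\|f_t\|_K\le6R$ for all $t\le T$.

### 5.2 Smoothness of the trajectory in time

We first show that gradients decay from any starting point, real or complex. The usual proof relies on the decrease of the empirical risk, which is not available at complex points.

**Lemma 2.** *Let $1\le\tau\le T$. Suppose that $g_{t+1}=S(g_t)$ and $\Phi(g_t)\le7R$ for $0\le t\le\tau$. Then $\|\nabla_D(g_\tau)\|_K\le C_1R/\tau$, for an absolute constant $C_1\ge1$.*

*Proof.* All constants in this proof are absolute. Put $z_t=\nabla_D(g_t)=g_t-g_{t+1}$. For $t<\tau$,
$$z_{t+1}=S(g_t)-S(g_{t+1})=(I-L_D)z_t+\mathcal R(g_t)-\mathcal R(g_{t+1}).$$
So (8) holds with $a_t=0$.

By (5) and (6), $\|z_t\|_-\le2\|g_t-f_\rho\|_++R\sqrt\lambda$. Iterating (9) therefore gives $\sum_{t<\tau}\|z_t\|_-^2\le CR^2$. For $i<j\le\tau$, two applications of (8) now give
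$$(j-i)\|z_j\|_K^2\le\mathrm e\sum_{i\le t<j}\|z_t\|_K^2\le\mathrm e\sum_{i\le t<j}\|z_t\|_-\|z_t\|_+\le CR\,\|z_i\|_K .$$

Let $Z=\max_{0\le j\le\tau}(j+1)\|z_j\|_K$. For $j\ge1$, take $i=\lfloor j/2\rfloor$, so that $j-i\ge(j+1)/3$ and $i+1\ge(j+1)/2$. Then $(j+1)^2\|z_j\|_K^2\le6CRZ$. Since also $\|z_0\|_K\le\sqrt2\|z_0\|_-\le CR$, we conclude that $Z\le C_1R$. ∎

Let $\Delta$ denote the forward difference in $t$.

**Proposition 1.** *Assume (G2). Let $\Xi$ be a holomorphic map from the interior of $\mathcal B$ to the complexified $\mathcal H_K$, with $\|\Xi(g)-\Xi(0)\|_K\le U$. For $t\ge1$ and $t+k\le T$,*
$$\|\Delta^k\,\Xi(f_t)\|_K\le U\Big(\frac{6C_1k^2}t\Big)^k .$$

*Proof.* Put $\tau=\lfloor t/k\rfloor$ and $\varrho=\tau/(C_1k)$. If $\varrho<2$, then $t\le3C_1k^2$ and the trivial bound $2^kU$ suffices. Assume therefore that $\varrho\ge2$.

Let $S_\zeta(g)=g-\zeta\nabla_D(g)$ be a step of complex length $\zeta$. Insert $k$ such steps among $t$ ordinary ones:
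$$F(\zeta_1,\dots,\zeta_k)=S^{t-k\tau}\circ(S_{\zeta_k}\circ S^\tau)\circ\dots\circ(S_{\zeta_1}\circ S^\tau)(0).$$
Let $|\zeta_j|\le\varrho$ for all $j$. We claim that after $i$ ordinary and $j$ inserted steps, the current point $g$ satisfies
$$\Phi(g)\le(1+\lambda)^{i/2}\big(3R+jR/k\big)\le4\sqrt{\mathrm e}\,R<7R.$$
An ordinary step preserves the claim by (9). Each inserted step follows $\tau$ ordinary steps, so by Lemma 2 it moves the point by at most $\varrho\,C_1R/\tau=R/k$. This proves the claim. All intermediate points thus lie in the interior of $\mathcal B$, and $\Xi\circ F$ is holomorphic on the polydisc of radius $\varrho$.

Since $S_0$ is the identity and $S_1=S$, we have $F(\zeta)=f_{t+\zeta_1+\dots+\zeta_k}$ for $\zeta\in\{0,1\}^k$. Therefore
$$\Delta^k\,\Xi(f_t)=\int_{[0,1]^k}\partial_1\cdots\partial_k(\Xi\circ F)(\zeta)\,d\zeta .$$
Cauchy's estimate on polydiscs of radius $\varrho/2$ bounds the integrand by $U(2/\varrho)^k$. As $\tau\ge t/(2k)$, this is at most $U(4C_1k^2/t)^k$. ∎

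Write $\mathcal G=\nabla_D-\nabla_{D_1}$, and let $f$ denote the path $(f_t)_{t<T}$.

**Proposition 2.** *Assume (G2) and take $C_\star=12\mathrm eC_1$. There is a real compressed path $\tilde f$ with values in $\mathcal B$ such that*
$$[f-\tilde f]_++[(I-\Pi)\mathcal R(f)]_-+[(I-\Pi)\mathcal G(f)]_-\le CT2^{-k}.$$

*Proof.* Let $\Xi$ be as in Proposition 1. On a window of length $h\le k$, every sequence is a polynomial of degree less than $k$. A longer window starts at some $t_j\ge C_\star kh$. On it, Newton's forward formula approximates $\Xi(f_t)$ by a polynomial of degree less than $k$, with error at most
$$\binom hk\max_{t\ge t_j}\|\Delta^k\Xi(f_t)\|_K\le U\Big(\frac{\mathrm eh}k\cdot\frac{6C_1k^2}{t_j}\Big)^k\le U2^{-k}.$$
Apply this to the identity with $U=8R$, and to $\mathcal R$ and $\mathcal G$ with $U=16BR$. The first approximant $\tilde f$ satisfies $\|\tilde f_t\|_K\le6R+8R2^{-k}\le8R$. It remains to use $\|g\|_+\le\sqrt2\|g\|_K$ and $\|g\|_-\le\sqrt T\|g\|_K$. ∎

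### 5.3 Error decomposition for the corrections

For Strategies I and II, define
$$\mathcal E_l=[v^l-f]_+,\qquad \mathcal M_l=\max_{t\le T}\|u^l_t-f_t\|_K.$$
Initially $\mathcal E_0\le6R\sqrt{2T}$.

**Proposition 3.** *Assume (G2). Suppose that $A/2\preceq L_{D_1}+\lambda I\preceq2A$ and that, for some $\theta\le1/2$ and all real $g,g'\in\mathcal B$,*
$$\|\mathcal G(g)-\mathcal G(g')\|_-\le\tfrac\theta{20}\|g-g'\|_+. \tag{10}$$
*Then Strategy I satisfies*
$$\mathcal E_{l+1}\le\theta\mathcal E_l+CT2^{-k},\qquad \mathcal M_{l+1}\le\tfrac\theta4\mathcal E_l+CT2^{-k}.$$

*Proof.* Write $u=u^{l+1}$ and $z_t=u_t-f_t$. The argument of the projection in step 2, minus $f_{t+1}$, equals
$$(I-L_D)z_t+\big(\mathcal R(u_t)-\mathcal R(f_t)\big)+\big(\mathcal G(u_t)-\mathcal G(f_t)\big)+\big(\mathcal G(f_t)-c_t^l\big).$$
The projection does not increase the distance to $f_{t+1}\in\mathcal B$. By (6) and (10), Lemma 1 applies with $a_t=\|\mathcal G(f_t)-c^l_t\|_-$. Proposition 2 and (10) give
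$$|a|\le[(I-\Pi)\mathcal G(f)]_-+[\Pi(\mathcal G(f)-\mathcal G(v^l))]_-\le CT2^{-k}+\tfrac\theta{20}\mathcal E_l.$$
This proves the bound on $\mathcal M_{l+1}\le5|a|$.

Step 3 projects onto a convex set containing $\tilde f$, in a norm within a factor $\sqrt2$ of $[\cdot]_+$. Hence $[v^{l+1}-\tilde f]_+\le2[u-\tilde f]_+$, and
$$\mathcal E_{l+1}\le2[z]_++3[f-\tilde f]_+\le20|a|+CT2^{-k}.\qquad∎$$

**Proposition 4.** *Assume (G2). Suppose that every product $(I-L_D)^tg$ in Strategy II is computed with error at most $2^{1-k}\|g\|_K$. Then*
$$\max\{\mathcal E_{l+1},\mathcal M_{l+1}\}\le\tfrac12\mathcal E_l+CT^42^{-k}.$$

*Proof.* Let $\bar u$ be the result of exact multiplication, and put $z_t=\bar u_t-f_t$. Then
$$z_{t+1}=(I-L_D)z_t+q^l_t-\mathcal R(f_t).$$
By (6) for $\widetilde{\mathcal R}$ and Proposition 2, Lemma 1 applies with $|a|\le\mathcal E_l/20+CT2^{-k}$.

For every real $g$, we have $\|\widetilde{\mathcal R}(g)\|_K\le8R+V+9BR$. So the $J\le T$ coefficients of $q^l$ have norm at most $C\sqrt T$, and $\|u_t^{l+1}-\bar u_t\|_K\le CT^32^{-k}$. Finally,
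$$\mathcal E_{l+1}\le[u^{l+1}-f]_++[f-\tilde f]_+.$$
Combining these estimates proves the claim. ∎

When $\Pi=I$, the compression errors vanish and this proof needs only (G1).

## 6 Proofs of Main Results

### 6.1 Preliminary lemmas

We use two known inequalities for i.i.d. vectors $Y_1,\dots,Y_n$ in a separable Hilbert space with $\|Y_i\|\le U$.

- If $\|\mathbb EY_1Y_1^*\|\le1$, then by [22, Lemma 1], for $0<t\le1$ and an absolute constant $c$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iY_iY_i^*-\mathbb EY_1Y_1^*\Big\|>t\Big)\le(2n)^2\mathrm e^{-cnt^2/U^2}. \tag{11}$$
The bound does not involve the dimension, so it extends to Hilbert spaces by finite-rank approximation.
- If $\mathbb E\|Y_1\|^2\le v^2$, then by [7, Proposition 2], with confidence $1-\delta$,
$$\Big\|\frac1n\sum_iY_i-\mathbb EY_1\Big\|\le C\Big(\frac Un+\frac v{\sqrt n}\Big)\log\frac2\delta. \tag{12}$$

**Lemma 3.** *Let Assumptions 1–3 hold and let $T\Lambda\le cN$. With confidence $1-\delta$, the following hold together.*

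*(i) The inequalities (4).*

*(ii) $\|\nabla_D(f_\rho)\|_-\le\sqrt2\beta+C\sqrt{T^s/N}\log(2/\delta)$, and $\|L-L_D\|_{HS}\le CN^{-1/2}\log(2/\delta)$.*

*(iii) $\frac12(L_D+\nu I)\preceq L_{D_1}+\nu I\preceq2(L_D+\nu I)$ for all $\nu\ge\nu_0:=C\Lambda/n$.*

*(iv) Under (G2), inequality (10) with $\theta=C\sqrt{T\Lambda/n}$, provided that $\theta\le1/2$.*

*Proof.* We use (11) and (12) at most ten times, each with failure probability $\delta/10$. Let $Z=(L+\lambda I)^{-1/2}K_x$. Then $\|Z\|^2\le T$, $\mathbb EZZ^*\preceq I$ and $\mathbb E\|Z\|^2\le C_0T^s$.

(i) Apply (11) to $Z$ and to $\sqrt{w(y)}Z$, with $t=1/100$. The first application gives the second part of (4). The second bounds the weighted operator by $(L+\lambda I)/50\preceq A/25$.

(ii) Apply (12) to $\psi(f_\rho(x)-y)Z$, whose mean has norm at most $\beta$, and use (4). Then apply (12) to $K_xK_x^*$ in the Hilbert–Schmidt norm.

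(iii) Apply (11) to $(L+\nu_0I)^{-1/2}K_x$ with $t=1/3$, on both $D$ and $D_1$. Then add $(\nu-\nu_0)I$.

(iv) We need concentration of the Hessians uniformly over $\mathcal B$, and we reduce it to a single operator. The function $z\mapsto\psi'(z-y)$ is holomorphic and bounded by $B$ on $|z|\le16R$. Hence
$$\psi'(z-y)=\sum_{j\ge0}c_j(y)\Big(\frac z{8R}\Big)^j,\qquad |c_j(y)|\le B2^{-j}.$$
In the space $\bigoplus_{j\ge0}\mathcal H_K^{\otimes j}$, define
$$\Omega=\big(2^{j/2}c_j(y)K_x^{\otimes j}\big)_j,\qquad \Theta_g=\big(2^{-j/2}(g/8R)^{\otimes j}\big)_j.$$
For real $g\in\mathcal B$, we have $\psi'(g(x)-y)=\langle\Omega,\Theta_g\rangle$, with $\|\Omega\|^2\le2B^2$ and $\|\Theta_g\|^2\le2$.

Let $Y=(Z,Z\otimes\Omega)$. Then $\|Y\|^2\le CT$. Moreover $\|\mathbb EYY^*\|\le C$, because $ZZ^*\otimes\Omega\Omega^*\preceq2B^2ZZ^*\otimes I$. For all $h,h'\in\mathcal H_K$,
$$\psi'(g(x)-y)\langle Z,h\rangle\langle Z,h'\rangle=\big\langle YY^*(h,0),(0,h'\otimes\Theta_g)\big\rangle .$$
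Apply (11) to a constant multiple of $Y$, on $D$ and on $D_1$. It follows that the two sample averages of $\psi'(g(x)-y)ZZ^*$ differ by at most $C\sqrt{T\Lambda/n}$ in operator norm, for all real $g\in\mathcal B$ at once. Their difference is $(L+\lambda I)^{-1/2}\mathcal G'(g)(L+\lambda I)^{-1/2}$. Integrating along a segment and using (4) gives (10). ∎

**Lemma 4.** *Let $t\ge2\cdot10^4k$ be an integer, and let $\mu$ be the power of $2$ with $10^4k\le\mu t<2\cdot10^4k$. There is a polynomial $P_t$ of degree at most $Ck$, whose coefficients have absolute sum at most $C^k$, such that*
$$\sup_{0\le x\le1}\Big|(1-x)^t-P_t\Big(\frac x{x+\mu}\Big)\Big|\le2^{-k}.$$

The proof is in the Appendix.

**Lemma 5.** *Suppose the event of Lemma 3 holds. Given $g$, the server can compute all the functions $(I-L_D)^tg$, $0\le t\le T$, with errors at most $2^{1-k}\|g\|_K$. This takes $O(\mathcal Q\Lambda^{5/2})$ rounds of $O(\Lambda)$ exchanges.*

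*Proof.* A product with $L_D$ takes one round. We first solve a ridge system $(L_D+\mu I)z=g$, with $\lambda\le\mu\le1$, to relative error $\eta=\mathrm e^{-Ck}$ in the energy norm. Such a solution $\hat z$ satisfies $\mu\|\hat z-z\|_K\le\eta\|g\|_K$. There are two methods.

The first is conjugate gradients with the preconditioner $L_{D_1}+\max\{\mu,\nu_0\}I$. By Lemma 3(iii), the condition number is at most $4\max\{1,T\nu_0\}$. So $O((1+\sqrt{T\Lambda/n})\Lambda)$ products suffice.

The second is plain conjugate gradients. Put $\nu=T^{-1/(2s+1)}\ge\lambda$. By (4), $L_D\preceq2L+\lambda I$. Hence $L_D$ has at most $2\mathcal N(\nu)\le2C_0T^{s/(2s+1)}$ eigenvalues above $3\nu$. Take a residual polynomial with one linear factor for each of them, multiplied by a Chebyshev polynomial for $[\mu,\mu+3\nu]$. The linear factors have modulus at most $1$ on this interval. Since $\sqrt{\nu/\mu}\le T^{s/(2s+1)}$, we see that $O(T^{s/(2s+1)}\Lambda)$ products suffice.

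The better method therefore applies the contraction
$$B_\mu=I-\mu(L_D+\mu I)^{-1}$$
to any $g$, with error at most $\eta\|g\|_K$, in $O(\mathcal Q\Lambda^{3/2})$ rounds. Compute $B_\mu^jg$ for $j\le Ck$ successively, treating all powers of two $\mu\in[\lambda,1]$ in parallel. The errors are at most $((1+\eta)^j-1)\|g\|_K$. If the constant in $\eta$ is large, Lemma 4 then gives all the required functions with $t\ge2\cdot10^4k$. The remaining $O(k)$ powers are computed directly. ∎

### 6.2 Proof of Theorem 1

We work on the event of Lemma 3. Part (ii) and (3) give (5). Since $\theta\le1/2$ with a large constant, $\nu_0\le\lambda$. So parts (iii) and (iv) give the hypotheses of Proposition 3. It follows that $\mathcal E_l\le\theta^l\mathcal E_0+CT2^{-k}$, and
$$\mathcal M_l\le\tfrac14\theta^l\cdot6R\sqrt{2T}+CT2^{-k}\le3R\sqrt T\theta^l+\varepsilon.$$
Each round uses $2J=O(\Lambda^3)$ exchanges. ∎

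### 6.3 Proof of Theorem 2

Again (4) and (5) hold on the event of Lemma 3. Lemma 5 and Proposition 4 give
$$\mathcal M_l\le2^{-l}\cdot6R\sqrt{2T}+CT^42^{-k}\le\varepsilon.$$
Each of the $O(\Lambda)$ iterations takes one round to form $q^l$, followed by $J$ parallel calls to Lemma 5. This gives the stated cost. Taking $\Pi=I$ and $J=T$ proves Remark 1. ∎

### 6.4 Proof of Theorem 3

We work on the event of Lemma 3. Condition (5) is not needed here, since (6) follows from (4) alone. Let $g_T(x)=\sum_{i<T}(1-x)^i$, so that $(x+\lambda)g_T(x)\le2$ on $[0,1]$. Up to a computational error of norm at most $CT2^{-k}$,
$$h^{l+1}-f_\rho=-(I-L_D)^Tf_\rho+g_T(L_D)\big(\widetilde{\mathcal R}(h^l)-\widetilde{\mathcal R}(f_\rho)-\nabla_D(f_\rho)\big).$$
By (6),
$$\|h^{l+1}-f_\rho\|_+\le\tfrac1{10}\|h^l-f_\rho\|_++\|(I-L_D)^Tf_\rho\|_++2\|\nabla_D(f_\rho)\|_-+CT2^{-k}. \tag{13}$$

We now bound the second term on the right. Put $\gamma=r-1/2$, and note that $\|A^a(I-L_D)^T\|\le C_a\lambda^a$ for every $a\ge0$.

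If $r\le1$, the Löwner–Heinz inequality and (4) give $\|A^{-\gamma}L^\gamma\|\le2^\gamma$. The term is then at most $C\lambda^r$.

If $r>1$, we use the standard estimate
$$\|L^\gamma-L_D^\gamma\|\le\max\{1,\gamma\}\,\|L-L_D\|_{HS}^{\min\{1,\gamma\}}.$$
It follows from operator monotonicity for $\gamma\le1$, and from the Lipschitz bound in the Hilbert–Schmidt norm for $\gamma>1$; see [4]. We have $N^{-1/2}\le C\lambda^r$ and $r\min\{1,\gamma\}\ge\gamma$. Lemma 3(ii) therefore gives
$$\|(I-L_D)^Tf_\rho\|_+\le C\lambda^r+C\lambda^{1/2}\|L^\gamma-L_D^\gamma\|\le C\lambda^r\log(2/\delta).$$

Finally, iterate (13) $\lceil C\Lambda\rceil$ times and insert Lemma 3(ii). Both $\lambda^r$ and $\sqrt{T^s/N}$ are $O(N^{-r/(2r+s)})$, and $\|g\|_\rho\le\sqrt2\|g\|_+$. This proves the error bound. Each iteration calls Lemma 5 once, which gives the cost. ∎

### 6.5 Proof of Theorem 4

Both parts use the following distributions. Let $x^1,\dots,x^d\in\mathbb R^d\subset\ell^2$ have a Gram matrix $\mathsf K$ with $0\prec\mathsf K\preceq I$. Give each point the mass
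$$p=p_d=\min\{1/(100n),\,d^{-1/s}\},$$
and put the remaining mass at the origin. On vectors of values at $x^1,\dots,x^d$, the operator $L$ acts as $p\mathsf K$. Hence $\mathcal N(\nu)\le d(p/\nu)^s\le\nu^{-s}$, and Assumption 3 holds. For noiseless outputs, the quantile bound in Assumption 1 follows from Assumption 2.

Part (a) needs one more lemma, which is proved in the Appendix. Below, $|\cdot|$ is the Euclidean norm.

**Lemma 6.** *Let $\Gamma$ be a $(d-1)\times d$ standard Gaussian matrix. Suppose that a randomized algorithm makes at most $d-3$ adaptive queries of the form $\Gamma v$ or $\Gamma^\top c$, and outputs a unit vector $z$. Then $\mathbb P(|\Gamma z|\le t)\le3d^2t$ for $0<t\le1$.*

*Proof of (a).* Let $d$ be the largest integer with $Tp_d/d^2\ge C_2\log N$, for a large constant $C_2$, and let $d=0$ if there is none. Then
$$d\le\sqrt N,\qquad d+1\ge c\,\mathcal Q/\sqrt{\log N}.$$
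We may assume that $d$ exceeds a large constant, since otherwise the claim is trivial. We show that $d/2$ exchanges are not enough.

Let $X$ be a $d\times d$ standard Gaussian matrix divided by $3\sqrt d$, and let $x^1,\dots,x^d$ be its rows. Let $\Gamma$ consist of the first $d-1$ rows of $3\sqrt dX$. With probability at least $0.95$, all singular values of $X$ lie in $[c/d,1]$, for an absolute constant $c$ [9]. Call such a matrix *regular*.

Assign the output $a=RN^{-r}$ to $x^d$, and the output $0$ to all other points. For regular $X$, the interpolating target satisfies
$$\Gamma f_\rho=0,\qquad \|f_\rho\|_K\ge a,\qquad \|f_\rho\|_\rho\le a.$$
The nonzero eigenvalues of $L$ are at least $c^2p/d^2\ge1/N$. So Assumption 2 holds, and $\rho\in\mathcal P$.

The assignment of samples to indices is independent of $X$. By the Chernoff and Markov inequalities, the following hold with probability at least $0.9$: every $x^i$ occurs at least $Np/2$ times in $D$, and at most $d/4$ of these points occur in $D_1$. Assume this from now on.

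For $0<|u|\le R$ we have $\psi(u)/u\in[1/2,3/2]$. By induction,
$$f_{t+1}-f_\rho=(I-H_t)(f_t-f_\rho),\qquad \tfrac12L_D\preceq H_t\preceq\tfrac32I\quad\text{on }\mathbb R^d.$$
Hence, for large $C_2$,
$$\|f_T-f_\rho\|_K\le R\exp\big(-c^2Tp/(4d^2)\big)\le aN^{-2}.$$
A successful output, projected onto $\mathbb R^d$ and normalized, is therefore a unit vector $z$ with $|\Gamma z|\le12\sqrt dN^{-2}$.

Now reveal the assignment and $x^d$. Each further point of $D_1$ costs one query to $\Gamma^\top$, each broadcast one query to $\Gamma$, and each sum one query to $\Gamma^\top$. So a protocol with $d/2$ exchanges can be simulated with at most $3d/4\le d-3$ queries. The simulation stops with an arbitrary output if the protocol is undefined or exceeds this budget.

By Lemma 6, the probability that $X$ is regular and the protocol succeeds is at most $0.1+36d^{5/2}N^{-2}<0.2$. The hypothesis of (a) would make it at least $0.95/2$, a contradiction. ∎

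*Proof of (b).* We may assume $l<N$. Put $\omega=\lceil\log N\rceil$ and $d=(l+1)\omega$. Define
$$\xi_i=\frac{i^2}{d^2},\qquad \Sigma=\sum_{i=1}^d\xi_i^{-r}\le d^{2r}(1+\log d),\qquad u_i=\big(\xi_i^{-r}/\Sigma\big)^{1/2},$$
so that $|u|=1$.

Apply the Gram–Schmidt process to the Krylov sequence of $\operatorname{diag}(\xi_i)$ starting at $(\xi_i^ru_i)_i$. In the resulting basis $e_1,\dots,e_d$, this operator is a tridiagonal matrix $\mathsf K$, and $\mathsf K^ru$ is a multiple of $e_1$. Take $x^i=\mathsf K^{1/2}e_i$, and let the vector of outputs be $Rp^{r-1/2}\mathsf K^ru$. Then $\rho\in\mathcal P$, with $u_\rho=Ru/\sqrt p$. Only $x^1$ has a nonzero output.

Let $E_j=\operatorname{span}\{K_{x^1},\dots,K_{x^j}\}$. A function in $E_j$ vanishes at $x^i$ for $i\ge j+2$. So $E_j$ is closed under the operations of any machine that does not hold $x^{j+1}$.

The probability that some machine holds $\omega$ consecutive points is at most
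$$md(np)^\omega\le N^2\omega\,100^{-\omega}<1/2.$$
Outside this event, each of the $l+1$ phases of local computation increases $j$ by at most $\omega-1$. Hence $\hat f\in E_{d-1}$.

By the Krylov construction, the values of $f_\rho-\hat f$ then form the vector $Rp^{r-1/2}P(\mathsf K)\mathsf K^ru$, where $\deg P\le d-1$ and $P(0)=1$. The Lagrange weights for evaluation at $0$ from the nodes $\xi_i$ have modulus
$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le2.$$
Consequently, by the Cauchy–Schwarz inequality,
$$1\le2\sum_i|P(\xi_i)|=2\Sigma\sum_iu_i^2\xi_i^r|P(\xi_i)|\le2\Sigma\,|P(\mathsf K)\mathsf K^ru|.$$
Thus, with probability greater than $1/2$,
$$\|\hat f-f_\rho\|_\rho\ge\frac{R}{2(1+\log d)}\Big(\frac p{d^2}\Big)^r.$$
The assumed rate forces $d^2\max\{100n,d^{1/s}\}\ge cT/\log^2N$. This gives $d\ge c\,\mathcal Q/\log N$, and the claim follows because $d=(l+1)\omega$. ∎

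## Appendix

**Proof of Lemma 4.** Note that $\mu\le1$. Put $v=x/(x+\mu)$, so that $x=\mu v/(1-v)$. Let $\kappa=\lceil\mu t\rceil\le2\cdot10^4k$, and define
$$H(v)=(1-x)^t(1-v)^{-\kappa}.$$
We use $|\log(1-z)+z|\le|z|^2$ for $|z|\le1/2$. For complex $|v|\le1/100$, it gives
$$|\log H(v)|\le|\kappa-\mu t|\,|v|+5\kappa|v|^2\le11k.$$
So the $j$-th Taylor coefficient of $H$ has modulus at most $\mathrm e^{11k}100^j$.

Let $H_*$ be the Taylor polynomial of $H$ of degree $20k$, and put $P_t(v)=(1-v)^\kappa H_*(v)$. Its degree and coefficients satisfy the stated bounds.

For $0\le v\le1/200$, the error is at most $\mathrm e^{11k}2^{-20k}\le2^{-k}$.

For $1/200\le v<1$, put $a=200v\ge1$. Then $|H_*(v)|\le2\mathrm e^{11k}a^{20k}$ and $(1-v)^\kappa\le\mathrm e^{-50ka}$, so $|P_t(v)|\le2\mathrm e^{-19k}$. Also $(1-x)^t\le\mathrm e^{-\mu tv}\le\mathrm e^{-50k}$ for $x\le1$. The error is again at most $2^{-k}$. ∎

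**Proof of Lemma 6.** Fix the internal randomness, and treat $\Gamma z$ as one more query. Let $E\subset\mathbb R^{d-1}$ and $F\subset\mathbb R^d$ be the spans of the left and right query vectors. Conditionally on the transcript, the block of $\Gamma$ from $F^\perp$ to $E^\perp$ is standard Gaussian, and the other blocks are known. This follows by induction, since each query reveals a projection of the unknown block that is determined by the past.

There are at most $d-2$ queries. So we can choose a unit vector $a\in\mathbb R^{d-1}$, determined by the transcript, that is orthogonal to $E$ and to $\Gamma F$. Conditionally on the transcript, $\Gamma^\top a$ is a standard Gaussian vector in $F^\perp$, independent of $(I-aa^\top)\Gamma$.

The kernel of $(I-aa^\top)\Gamma$ has dimension at least $2$, so it contains a unit vector $z'\perp z$. Then $|\Gamma z'|=|a^\top\Gamma z'|$ is conditionally the modulus of a centered Gaussian variable of variance at most $1$. It is at most $t$ with conditional probability at least $t/3$.

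If both $|\Gamma z|\le t$ and $|\Gamma z'|\le t$, then the $(d-1)$-th singular value of $\Gamma$ is at most $\sqrt2\,t$. In that case some row of $\Gamma$ lies within $t\sqrt{2d}$ of the span of the other rows. Each such squared distance has the $\chi^2_2$ distribution, so this event has probability at most $d^2t^2$. Therefore
$$\frac t3\,\mathbb P(|\Gamma z|\le t)\le d^2t^2.\qquad∎$$
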